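\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,fullpage,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\A}{\mathbf A}
\newcommand{\cc}{\mathbf c}
\newcommand{\pp}{\mathbf p}
\newcommand{\dd}{\mathbf d}
\newcommand{\nn}{\mathbf n}
\newcommand{\rr}{\mathbf r}
\newcommand{\capa}{\mathbf{cap}}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\s}{\mathcal S}
\newcommand{\fl}{\mathfrak l}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fs}{\mathfrak s}
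\newcommand{\gl}{\mathfrak{gl}}
\DeclareMathOperator{\mm}{M}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\rep}{rep}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{A generic Torelli theorem for the Anantharam-Jog-Nair inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A tuple of real linear maps on $\RR^D=\RR^{d_1}\oplus\dots\oplus\RR^{d_k}$ gives one Anantharam-Jog-Nair inequality, and hence one best constant, for each choice of exponents. We ask whether these constants determine the maps.

We show that they do for a generic tuple, provided that each target has dimension between $\alpha D$ and $(1-\alpha)D$ and that the number of maps exceeds a bound depending only on $\alpha>0$. Among all tuples with the same dimensions, a generic one is determined up to volume-preserving changes of basis, signs, and, for two families of dimension vectors, one duality. If $\mu$ is the number of parameters to be recovered, then $\mu+1$ choices of integral exponents suffice and $\mu-1$ do not. The case $k=1$ is a Torelli theorem for Brascamp-Lieb constants. Genericity is needed: there are continuous families of simple data that have the same constants.
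\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Motivation}
Fix tuples of positive integers $\dd=(d_1,\dots,d_k)$ and $\nn=(n_1,\dots,n_m)$, and put $D=\sum_i d_i$. Let $\rep(\dd,\nn)$ be the space of tuples $\A=(A_{ij})$ of real $n_j\times d_i$ matrices, and write $A_j=[A_{1j}\ \cdots\ A_{kj}]$. An \emph{exponent} is a pair $\sigma=(\cc,\pp)\in\RR^k\times\RR^m_{\geq0}$ with $\sum_i c_id_i=\sum_jp_jn_j$. It is \emph{integral} if its entries are positive integers. Let $\mm(\A,\sigma)$ be the least constant $C$ for which
\begin{equation}\label{ajn}
\sum_{i=1}^k c_ih(X_i)\leq\sum_{j=1}^m p_j\,h\Big(\sum_{i=1}^kA_{ij}X_i\Big)+C
\end{equation}
holds for all independent random vectors $X_i\in\RR^{d_i}$ with finite entropies and second moments. Anantharam, Jog and Nair \cite{AJN} proved that it is enough to test Gaussians. The case $k=1$ is the Brascamp-Lieb inequality, and the case $m=1$ contains the entropy power inequality.

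Chindris and Derksen \cite{CD23}, building on \cite{CD22}, regard $\A$ as a representation of a complete bipartite quiver and identify $e^{-2\mm(\A,\sigma)}$ with its capacity,
\begin{equation}\label{cap}
\capa(\A,\sigma)=\inf_{\Sigma_i>0}\frac{\prod_j\det\big(\sum_iA_{ij}\Sigma_iA_{ij}^T\big)^{p_j}}{\prod_i\det(\Sigma_i)^{c_i}}.
\end{equation}
They describe finiteness, and the existence and uniqueness of Gaussian extremizers, in terms of this representation. In \cite{CD26} they prove that the capacity is a semi-algebraic function of $\A$ when the exponent is rational. These results pass from the representation to its constants. We ask about the opposite direction.

\medskip
\noindent\textbf{Question.} \emph{Does the function $\sigma\mapsto\mm(\A,\sigma)$ determine $\A$?}
\medskip

The closest earlier result known to us concerns $k=1$ and $n_1=\dots=n_m=1$. There Barthe's formula \cite{Bar} exhibits $\mm(\A,\cdot)$, up to explicit terms, as a Legendre transform of the logarithm of a polynomial whose coefficients are the squared maximal minors of $\A$. The question then becomes one about recovering a matrix from its minors, as in \cite{ES}. This argument uses at least $D$ maps, all of rank one. In general $\mm(\A,\cdot)$ depends on only $k+m-1$ variables, whereas the number of moduli of $\A$ can be of order $D^2$ with $k$ and $m$ fixed.

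\subsection{Our results}
Some information is certainly lost. Call $\A$ and $\A'$ \emph{equivalent} if
$$
A'_{ij}=\varepsilon_{ij}\,h_jA_{ij}g_i,\qquad \varepsilon_{ij}=\pm1,\quad |\det g_i|=|\det h_j|=1.
$$
By \eqref{cap}, equivalent tuples have the same constants. For the dimension vectors considered below, the equivalence class of a generic tuple depends on
$$
\mu=\sum_{j=1}^m\big(n_j(D-n_j)+1\big)-\sum_{i=1}^k(d_i^2-1)
$$
parameters. Throughout, \emph{generic} means outside a proper Zariski closed subset.

There is one more symmetry. Call $(\dd,\nn)$ \emph{self-dual} if $n_j=D/2$ for all $j$, and either $k=1$, or $k=2$ and $d_1=d_2$. In this case choose matrices $A_j^\perp$ whose rows form a basis of $\ker A_j$ with the same Gram determinant as the rows of $A_j$. The \emph{dual} $\A^\vee$ is the tuple $(A_j^\perp)_j$ if $k=1$. If $k=2$, it is this tuple with the two blocks of columns interchanged.

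\begin{theorem}\label{main}
For every $0<\alpha\leq1/2$ there is an integer $m_0(\alpha)$ with the following property. Let $(\dd,\nn)$ be any dimension vector such that
\begin{equation}\label{hyp}
\alpha D\leq n_j\leq(1-\alpha)D\quad\text{for all } j,
\end{equation}
and $m\geq m_0(\alpha)$.
\begin{enumerate}
\item (\textbf{Generic Torelli theorem}) There are integral exponents $\sigma_1,\dots,\sigma_{\mu+1}$ such that, for generic $\A\in\rep(\dd,\nn)$ and every $\A'\in\rep(\dd,\nn)$, the following are equivalent:
\begin{enumerate}[(a)]
\item $\mm(\A',\sigma_l)=\mm(\A,\sigma_l)$ for $l=1,\dots,\mu+1$;
\item $\mm(\A',\sigma)=\mm(\A,\sigma)$ for all exponents $\sigma$;
\item $\A'$ is equivalent to $\A$, or $(\dd,\nn)$ is self-dual and $\A'$ is equivalent to $\A^\vee$.
\end{enumerate}
\smallskip
\item (\textbf{Number of constants}) No list of fewer than $\mu$ integral exponents has this property.
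\smallskip
\item (\textbf{The duality is non-trivial}) If $(\dd,\nn)$ is self-dual and $D\geq4$, then a generic $\A$ is not equivalent to $\A^\vee$.
\end{enumerate}
\end{theorem}

The bound $m_0(\alpha)$ does not depend on $D$, $k$, or the $d_i$. We have not tried to make it small, and we do not treat dimension vectors with few maps. Example \ref{example} shows that ``generic'' cannot be replaced by ``Schur and simple''.

The constants are determined by the set of all entropy vectors $(h(X_i),h(A_jX))_{i,j}$. So, under the hypotheses of Theorem \ref{main}, this set determines a generic $\A$ in the same sense. Also, the two formulas for the capacity in \cite[Section 2.1]{CD23} give
$$
\capa(\A,(\cc,\pp))\prod_ic_i^{c_id_i}=\capa\big((A_{ij}^T),(\pp,\cc)\big)\prod_jp_j^{p_jn_j}.
$$
Hence there is a transposed theorem in which $\dd$ and $\nn$ trade places.

The main step is an infinitesimal Torelli theorem (Section \ref{sec-inf}). To prove it, we plant in $\A$ boundedly many semi-simple sub-data. As the exponent approaches a wall of such a sub-datum, the extremizers sweep out a flat, and along this flat the constants record a symmetric determinantal hypersurface for each of the other maps. In Section \ref{sec-glob} we show that a local correspondence which preserves the constants comes from an automorphism of $\bigoplus_i\gl(d_i)$, and we classify the automorphisms that can occur. The plan of deducing a generic Torelli theorem from infinitesimal information is borrowed from Hodge theory \cite{CDT}. The count $\mu+1$ is in the spirit of \cite{Son}.

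\section{Background on the capacity}

\subsection{Regular exponents}
Let $E=\RR^D$, $L=\prod_i\GL(d_i)$ and $H=\prod_i\SL(d_i)$. Let $\fl$ and $\fh$ be their Lie algebras, viewed in $\gl(E)$. Let $\s\subset\fl$ be the symmetric matrices and $\s^+$ the positive definite ones. We regard $\Sigma\in\s^+$ as an inner product on $E$, and write $P_U(\Sigma)$ for the $\Sigma$-orthogonal projection onto a subspace $U$. We identify $\cc$ with $\bigoplus_ic_iI\in\fl$.

Suppose that each $A_j$ is surjective. Let $U_j\subset E$ be its row space, let $P_j=P_{U_j}$, and let $\omega_j\in\bigwedge^{n_j}E$ be the wedge product of its rows. Then $|\omega_j|^2_\Sigma=\det(A_j\Sigma A_j^T)$. The tuple $\omega=(\omega_j)$ records $\A$ modulo $\prod_j\SL(n_j)$. Such tuples of non-zero decomposable vectors form a manifold $\X$ on which $L$ acts. We always assume \eqref{hyp}, so $\X$ is connected. Note that $\mu=\dim\X-\dim H$. Put
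$$
f_\sigma(\Sigma)=\sum_jp_j\log|\omega_j|_\Sigma^2-\sum_ic_i\log\det\Sigma_i,\qquad F(\omega,\sigma)=\inf_{\s^+}f_\sigma=-2\mm(\A,\sigma).
$$
Along a geodesic $\Sigma\exp(sX)$, where $X\in\fl$ is $\Sigma$-self-adjoint, we have
\begin{equation}\label{der}
\dot P_j=P_jX(1-P_j),\quad \dot f_\sigma=\sum_jp_j\tr(P_jX)-\tr(\cc X),\quad \ddot f_\sigma=\sum_jp_j\|(1-P_j)XP_j\|^2.
\end{equation}
Thus $f_\sigma$ is geodesically convex, and $\Sigma$ is an extremizer if and only if
\begin{equation}\label{crit}
\sum_jp_j\tr(P_jY)=\tr(\cc Y)\quad\text{for all }Y\in\fl.
\end{equation}
(Both sides vanish when $Y$ is $\Sigma$-skew.)

We call $\sigma$ \emph{regular} for $\omega$ if $f_\sigma$ tends to $+\infty$ at infinity in $\s^+/\RR_{>0}$. The regular exponents form a convex set. By \eqref{der}, $\sigma$ is regular if and only if there is an extremizer $\Sigma$ and no non-scalar $\Sigma$-self-adjoint $X\in\fl$ preserves all the $U_j$ with $p_j>0$. By the implicit function theorem, regularity is an open condition on $(\omega,\sigma)$, and the normalized extremizer $\Sigma_\sigma$ and $F$ are analytic where it holds. This includes points where some $p_j$ vanish. For $\xi_j\in\gl(E)$, the derivative of $F(\cdot,\sigma)$ along the tangent vector $(\xi_j\omega_j)_j$ is
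\begin{equation}\label{dF}
2\sum_jp_j\tr\big(P_j(\Sigma_\sigma)\xi_j\big).
\end{equation}

For an integral exponent, the datum $(\A,\sigma)$ is simple in the sense of \cite{CD23} exactly when
\begin{equation}\label{stab}
\sum_jp_j\dim(U_j\cap W)<\sum_ic_i\dim W_i
\end{equation}
for all proper non-zero subspaces $W=\bigoplus_iW_i$ with $W_i\subset\RR^{d_i}$. (Apply their definition to $W^\perp$.) A simple datum has an extremizer by \cite[Theorem 1(5)]{CD23}. Its exponent is regular, because an eigenspace of a non-scalar $X$ as above would give equality in \eqref{stab}, by \eqref{crit}. By convexity, \eqref{stab} implies regularity for every exponent with $\cc>0$. If \eqref{stab} holds for complex subspaces as well, then the representation is stable over $\CC$, so only the scalars in $\fl$ preserve all the $U_j$.

\subsection{Stability of generic data}
The next lemma is a quantitative form of the usual count of subrepresentations (compare \cite{Sch}).

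\begin{lemma}\label{lem-stab}
Let $0<a\leq1/2$ and $s>32/a$. Consider $s$-tuples of subspaces $U_j\subset\CC^N$ of given dimensions $\nu_jN$, where $a\leq\nu_j\leq1-a$. Outside a Zariski closed $\GL(N)$-invariant set of codimension at least two,
$$
\sum_jp_j\big(\dim(U_j\cap W)-\nu_j\dim W\big)<0
$$
for all proper non-zero $W\subset\CC^N$ and all $\pp\in[\frac12,2]^s$.
\end{lemma}

\begin{proof}
Let $w=\dim W$, $y_j=\dim(U_j\cap W)/w$ and $z_j=\operatorname{codim}(U_j+W)/(N-w)$. For fixed $W$, these values define a locus of codimension $w(N-w)y_jz_j$ in the $j$th Grassmannian. As $W$ has $w(N-w)$ parameters, outside a set of the stated kind we have $\sum_jy_jz_j\leq2$ for every $W$.

Let $x_j=\dim(U_j\cap W)-\nu_jw$. Then $y_j=\nu_j+x_j/w$ and $z_j=1-\nu_j+x_j/(N-w)$. According to the sign of $x_j$, either $y_jz_j$ or $(1-y_j)(1-z_j)$ is at least $\nu_j(1-\nu_j)\geq a/2$. Hence
$$
\frac{Nx_j}{w(N-w)}=y_jz_j-(1-y_j)(1-z_j)\leq2y_jz_j-\frac a2.
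$$
The sum of the right sides with weights $p_j$ is at most $8-sa/4<0$.
\end{proof}

Assume from now on that $m-2>32/\alpha$. Let $\X^\circ\subset\X$ be the set where every sub-tuple of at least $m-2$ subspaces avoids the exceptional set of Lemma \ref{lem-stab}. It is Zariski open, $L$-invariant and connected. Let $\K$ be the set of exponents with $\cc>0$ that satisfy \eqref{stab} for all $\omega\in\X^\circ$. Only finitely many inequalities are involved, so $\K$ is convex and open in the set of exponents. For $|S|\geq m-2$ it contains the exponent with equal $c_i$ whose $\pp$ is the indicator function of $S\subset[m]$. The function $F$ is analytic on $\X^\circ\times\K$. Moreover,
\begin{equation}\label{free}
\text{if $\omega\in\X^\circ$, $\xi\in\fl$, and $\xi\omega_j=0$ for $m-2$ values of $j$, then $\xi=0$.}
\end{equation}

\subsection{Infinitesimally determined data}
For a subspace $U\subset E$, let $\fp_U\subset\gl(E)$ be its stabilizer and let $\fs_U=\{\xi\in\fp_U\mid\tr(\xi|_U)=0\}$. We abbreviate $\fp_{U_j},\fs_{U_j}$ to $\fp_j,\fs_j$. Then $\fs_j$ is the annihilator of $\omega_j$. For the trace pairing, $\fs_U^\perp=\RR P_U\oplus\Hom(E/U,U)$.

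\begin{definition}
Suppose that $\omega$ has a regular exponent. A tuple $(\xi_j)\in\gl(E)^m$ is \emph{silent} if \eqref{dF} vanishes for all regular $\sigma$. It is \emph{trivial} if there is an $\eta\in\fh$ with $\xi_j\in\eta+\fs_j$ for all $j$. We say that $\omega$ is \emph{infinitesimally determined} if every silent tuple is trivial.
\end{definition}

Trivial tuples are silent by \eqref{crit}. By analyticity, silence can be tested on any non-empty open set of regular exponents.

\begin{lemma}\label{lem-norm}
A silent tuple with $\xi_j\in\eta+\fp_j$ for some $\eta\in\fl$ and all $j$ is trivial.
\end{lemma}

\begin{proof}
Write $\xi_j\in\eta+\lambda_jI+\fs_j$. By \eqref{crit}, $\sum_ic_i\tr\eta_i+\sum_jp_jn_j\lambda_j=0$ on an open set of exponents. So there is a $\lambda$ with $\tr\eta_i=\lambda d_i$ and $\lambda_j=-\lambda$ for all $i,j$. Replace $\eta$ by $\eta-\lambda I$.
\end{proof}

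We will use the following part of the resolution of the ideal of submaximal minors.

\begin{theorem}[\cite{GT,Joz}]\label{syz}
Let $Q$ be a symmetric $r\times r$ matrix, $r\geq2$, over a polynomial ring over $\RR$. Suppose that its $(r-1)$-minors generate an ideal of height three. Then every symmetric matrix $S$ over this ring with $\tr(S\adj Q)=0$ equals $YQ+QY^T$ for some matrix $Y$ of trace zero.
\end{theorem}

If the entries of $Q$ and $S$ are linear forms, we may replace $Y$ by its constant term.

\section{The infinitesimal Torelli theorem}\label{sec-inf}

\begin{theorem}\label{thm-inf}
There is an integer $m_1(\alpha)$ such that, if \eqref{hyp} holds and $m\geq m_1(\alpha)$, then a generic $\omega\in\X$ is infinitesimally determined. More precisely, there are integral $\sigma_1,\dots,\sigma_\mu\in\K$ such that the differentials of the functions $F(\cdot,\sigma_l)$ are linearly independent at a generic point.
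\end{theorem}

The work lies in finding one infinitesimally determined point. We do this first when $D-k$ is bounded, and then when it is large.

\subsection{The case of bounded $D-k$}

\begin{prop}\label{prop-small}
Let $b=\dim\s-k$, so that $b\leq2(D-k)^2$. If $m>4b+32/\alpha$, then some $\omega\in\X$ is infinitesimally determined.
\end{prop}

\begin{proof}
Choose a set $J$ of $2b$ indices such that $n_j\leq D/2$ throughout $J$ or $n_j\geq D/2$ throughout $J$. Suppose first that the former holds. Consider the polynomials $G_j(\Sigma)=|\omega_j|^2_\Sigma$ and $\Delta_i(\Sigma)=\det\Sigma_i$ on $\s_\CC$.

\smallskip
\noindent\textbf{Claim:} If $\Sigma\in\s_\CC$ has rank at least $D-1$, then the $d\Delta_i$ and the $dG_j$, $j\in J$, span the cotangent space at $\Sigma$ for all complex tuples $(U_j)_{j\in J}$ outside a set of codimension at least two.

\smallskip
Fix $1\leq n\leq D/2$. Suppose that $S\in\s_\CC$ is killed by the differential of $\det(\Sigma|_U)$ for all $n$-dimensional $U$. Then $\sum_{r=1}^nS(u_r,u_r)=0$ for all $\Sigma$-orthonormal $u_1,\dots,u_n$. If $n\geq2$, then $n+1\leq D-1$, so every unit vector belongs to an orthonormal set of size $n+1$. Comparing the $n$-subsets of this set gives $S(u,u)=0$ for every unit vector $u$. For $n=1$ this is immediate. Thus $S=0$. The $d\Delta_i$ are independent, and we have shown that each new generic $dG_j$ enlarges any span that is not yet full. So each half of $J$ generically suffices. The two halves vary independently, and the claim follows.

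By the claim, for generic $\omega$ the differentials $d\Delta_i,dG_j$ span outside a subset of $\s_\CC$ of codimension at least two. We can also arrange that they span at the extremizer of a regular exponent supported off $J$, which exists by Lemma \ref{lem-stab}, and that no Pl\"ucker coordinate of any $\omega_j$ vanishes. After perturbing the exponent, we may assume that $\pp>0$.

For $\Sigma$ near the extremizer, the space of relations $\sum p_j\,d\log G_j=\sum c_i\,d\log\Delta_i$ at $\Sigma$ has constant dimension and varies continuously. It therefore contains an open set of regular exponents whose extremizer is $\Sigma$. Let $(\xi_j)$ be silent, and let $\dot G_j=2G_j\tr(P_j\xi_j)$ be the derivative of the polynomial $G_j$ along $\xi_j\omega_j$. Then every such relation satisfies $\sum p_j\dot G_j/G_j=0$. Hence the linear system
$$
dG_j(S)=\dot G_j\quad(j\in[m]),\qquad d\Delta_i(S)=0\quad(i\in[k])
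$$
has a unique solution $S(\Sigma)\in\s$. By Cramer's rule, $S$ is rational, homogeneous of degree one, and regular wherever the differentials span. So $S$ is linear. Theorem \ref{syz}, applied to each $\Sigma_i$ with $d_i\geq2$, gives $S=\eta^T\Sigma+\Sigma\eta$ with $\eta\in\fh$.

If $n_j\geq D/2$ on $J$, we reach the same conclusion by using $\Sigma^{-1}$ as the coordinate, since the Hodge star satisfies
\begin{equation}\label{star}
|\omega_j|^2_\Sigma=\det\Sigma\cdot|{*\omega_j}|^2_{\Sigma^{-1}}.
\end{equation}
In both cases $(\xi_j-\eta)\omega_j$ is $\Sigma$-orthogonal to $\omega_j$ for all $\Sigma\in\s^+$. Taking $\Sigma$ diagonal, we see that all Pl\"ucker coordinates of $(\xi_j-\eta)\omega_j$ vanish.
\end{proof}

\subsection{Generic subspaces and flats}
Let $\RR^N=\bigoplus_uE_u$ be a decomposition into coordinate subspaces, with projections $\pi_u$, and let $\fm=\bigoplus_u\gl(E_u)$. For a positive diagonal matrix $\Sigma^0$, define the \emph{flat}
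$$
\F(\Sigma^0)=\Big\{\Sigma^0\sum_ut_u\pi_u\ \Big|\ t_u>0\Big\},
$$
and let $\fk(\Sigma^0)$ be the space of $\Sigma^0$-skew elements of $\fm$. Let $\Gamma$ be a positive diagonal matrix with distinct entries. A matrix that is skew for both $I$ and $\Gamma$ is zero, so
\begin{equation}\label{direct}
\text{the sum }\fk(I)+\fk(\Gamma)+\RR I\text{ is direct.}
\end{equation}

Part (a) below is a variant of the classical rigidity of symmetric determinantal representations (see \cite{Bea}). Parts (b) and (c) follow a standard method for bounding generic stabilizers (see \cite{GL}).

\begin{lemma}\label{lem-flat}
Let $0<a\leq1/2$, and suppose that $e:=\max_u\dim E_u\leq a^2N/16$. Let $U,U_1,\dots,U_s\subset\RR^N$ be generic subspaces with dimensions in $[aN,(1-a)N]$.
\begin{enumerate}[(a)]
\item Let $\Sigma^0\in\{I,\Gamma\}$. If $\tr(P_U(\Sigma)\xi)=0$ for all $\Sigma\in\F(\Sigma^0)$, then $\xi\in\fp_U+\fk(\Sigma^0)$.
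\item $\fm\cap\fp_U=\RR I$.
\item If $s>8/a^2$, then $\bigcap_{l=1}^s(\fm+\fp_{U_l})=\fm$.
\item The matrices $P_U(\Sigma)$, $\Sigma\in\F(I)\cup\F(\Gamma)$, span $\fs_U^\perp$. Their differences span $\Hom(\RR^N/U,U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r=\dim U$ and $r'=\min(r,N-r)$. Then $r'\geq aN\geq32e$.

(a) Let the rows of $A$ be a basis of $U$. Put $B(t)=\Sigma^0\sum t_u\pi_u$ and $Q(t)=AB(t)A^T$. Fix a complex $t$ with at most two zero entries, and discard the columns of $A$ on which $B(t)$ vanishes. At least $r+2$ columns remain. So the resulting matrix has rank $r$ outside a set of codimension at least three, and $A\mapsto Q(t)$ is a submersion where it does. Symmetric matrices of corank at least two have codimension three. Thus the complex $A$ for which $Q(t)$ has corank at least two form a set of codimension at least three. The remaining $t$ have codimension three. It follows that, for generic $A$, the submaximal minors of $Q$ generate an ideal of height at least three, and this is the largest possible height.

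The hypothesis says that $\tr(S\adj Q)=0$ for $S=A(\xi^TB+B\xi)A^T$. By Theorem \ref{syz}, $S=YQ+QY^T$ with $Y$ constant. Subtracting from $\xi$ an element $\xi'\in\fp_U$ with $\xi'A^T=A^TY^T$, we may assume that $S=0$. This means that
$$
\langle\pi_u\xi x,\pi_uy\rangle_{\Sigma^0}+\langle\pi_ux,\pi_u\xi y\rangle_{\Sigma^0}=0\quad\text{for all $u$ and all }x,y\in U.
$$
Since $\pi_uU=E_u$, there are skew maps $o_u$ of $E_u$ with $\pi_u\xi=o_u\pi_u$ on $U$. Then $\xi-\bigoplus o_u$ kills $U$.

For (b) and (c) we work over $\CC$. Let $\rho(X)=\min_\lambda\rank(X-\lambda I)$. We first show that
\begin{equation}\label{codim}
\operatorname{codim}\{U\mid XU\subset U\}\geq a^2N\rho(X)/2.
\end{equation}
Choose a maximal linearly independent system $v_1,Xv_1,\dots,v_n,Xv_n$, with span $Z$. The maps $\CC^N\to\CC^N/Z$ induced by $I$ and $X$ are pointwise dependent. So they are proportional, or else $N\leq2n+1$. Either way $\rho(X)\leq2n$. Hence $\ell:=\min(n,r')\geq a\rho(X)$.

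Take a one-parameter subgroup with weight $-1$ on $v_1,\dots,v_\ell$, weight $1$ on $Xv_1,\dots,Xv_\ell$, and weight $0$ on a complement. Conjugating by it and rescaling, we degenerate $X$ to a matrix $X_0$ of rank $\ell$ with $X_0^2=0$. By semicontinuity it suffices to bound the codimension for $X_0$. An invariant $U$ is given by a subspace $Y=X_0U$ of the image of $X_0$, of dimension $y$ say, and a subspace $U/Y$ of $X_0^{-1}(Y)/Y\cong\CC^{N-\ell}$. With $z=\ell-y$, the codimension is at least
$$
r(N-r)-yz-(r-y)(N-r-z)=rz+(N-r)y-2yz\geq r'\ell-\ell^2/2\geq r'\ell/2.
$$
This proves \eqref{codim}.

(b) The elements of $\fm$ of rank $\rho\geq1$ form a set of dimension at most $2e\rho<a^2N\rho/2$. By \eqref{codim}, a generic $U$ is preserved by no non-scalar element of $\fm$.

(c) Suppose that there are matrices $X_l\in\fp_{U_l}\setminus\fm$, all congruent modulo $\fm$. After subtracting scalars and renumbering, $X_l$ has rank $\rho_l=\rho(X_l)\geq1$, and $\rho_1$ is the least of these. Then $X_l-X_1\in\fm$ has rank at most $2\rho_l$. Such tuples $(X_l)$ form a set of dimension at most
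$$
2N\rho_1+\sum_l4e\rho_l<\sum_la^2N\rho_l/2.
$$
By \eqref{codim}, the tuple $(U_l)$ is not generic.

(d) Suppose that $\xi$ is orthogonal to all these projections. By (a), $\xi\equiv o\equiv o'$ modulo $\fp_U$, with $o\in\fk(I)$ and $o'\in\fk(\Gamma)$. By (b) and \eqref{direct}, $o=0$. So $\xi\in\fp_U$, and then $\xi\in\fs_U$. The last assertion follows because all $P_U(\Sigma)$ lie in one coset of $\Hom(\RR^N/U,U)$.
\end{proof}

\subsection{Semi-simple cores}
Now let $E=\bigoplus_{u=1}^nE_u$ be a decomposition into coordinate subspaces.

\begin{definition}
A \emph{core} for the flat $\F(\Sigma^0)$ is a tuple $(U_j)_{j\in C}$, $C\subset[m]$, such that:
\begin{enumerate}[(i)]
\item the elements of $\fl$ that preserve all these subspaces are exactly the linear combinations of the $\pi_u$;
\item $\Sigma^0$ is an extremizer for some exponent $\sigma^0$ whose $\pp$ has support $C$;
\item the matrix $(\dim\pi_uU_j)_{j\in C,\,u\in[n]}$ has rank $n$.
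\end{enumerate}
We use the words flat and core for the $L$-translates of these objects as well.
\end{definition}

For $j\in C$ the projection $P_j$ is constant on the flat and commutes with the $\pi_u$. By \eqref{crit}, every point of the flat is an extremizer for $\sigma^0$.

\begin{prop}\label{prop-core}
Suppose that $\omega$ contains a core $(U_j)_{j\in C}$ for a flat $\F$. Call $l\notin C$ a \emph{test} if no non-scalar combination of the $\pi_u$ preserves $U_l$. Assume that a test exists.
\begin{enumerate}[(a)]
\item Every point of $\F$ is a limit of extremizers of regular exponents.
\item If $(\xi_j)$ is silent, then there is an $\eta\in\fl$ such that $\tr\big(P_l(\Sigma)(\xi_l-\eta)\big)=0$ for all tests $l$ and all $\Sigma\in\F$.
\end{enumerate}
\end{prop}

\begin{proof}
Choose $C'\subset C$ such that the matrix $(\tr(P_j\pi_u))_{j\in C',u\in[n]}$ is square and invertible. Fix a test $l$ and $\Sigma\in\F$. By \eqref{der} and (i), the kernel of the Hessian of $f_{\sigma^0}$ at $\Sigma$ is spanned by the $\pi_u$. So the critical point equation has invertible derivative with respect to the $p_j$, $j\in C'$, together with the directions transverse to $\F$.

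Set $p_l=\epsilon$, and keep $\cc$ and the $p_j$ with $j\notin C'\cup\{l\}$ fixed. The implicit function theorem gives a curve $(\Sigma(\epsilon),\pp(\epsilon))$ of solutions of \eqref{crit}, starting at $(\Sigma,\pp^0)$. Taking $Y=I$ in \eqref{crit} shows that $(\cc,\pp(\epsilon))$ is an exponent. For small $\epsilon>0$ it is regular, as $l$ is a test. This proves (a).

For (b), let $\eta_0\in\fl$ minimize $\sum_{j\in C}p_j^0\|(1-P_j)(\xi_j-\eta_0)P_j\|^2$, where the norm is defined by $\Sigma^0$. Put $\zeta_j=\xi_j-\eta_0$. Since $\fl$ is closed under adjoints, the normal equations read
\begin{equation}\label{normal}
\sum_{j\in C}p_j^0\tr\big(P_jX(1-P_j)\zeta_j\big)=0\quad\text{for all }X\in\fl.
\end{equation}
Let $z$ be the combination of the $\pi_u$ with $\tr(P_jz)=\tr(P_j\zeta_j)$ for $j\in C'$. Neither $\eta_0$ nor $z$ depends on $l$ or $\Sigma$. By silence and \eqref{crit},
$$
\sum_jp_j(\epsilon)\tr\big(P_j(\Sigma(\epsilon))(\zeta_j-z)\big)=-\tr\big(\cc(\eta_0+z)\big).
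$$
Differentiate at $\epsilon=0$. The terms containing $\dot p_j$, $j\in C'$, vanish by the choice of $z$. The terms containing $\dot P_j$, $j\in C$, add up to zero by \eqref{der} and \eqref{normal}, because $z$ commutes with these $P_j$. What remains is $\tr(P_l(\Sigma)(\zeta_l-z))=0$. Take $\eta=\eta_0+z$.
\end{proof}

For the rest of this section, put $a=\alpha/4$ and $q=\lceil32/a^2\rceil$.

\begin{lemma}\label{lem-core}
Let $D$ be sufficiently large in terms of $\alpha$. Let $n\in\{q,q^2\}$, suppose that each $N_u=\dim E_u$ is within $2$ of $D/n$, and let $C\subset[m]$ have $2n$ elements. Then there are integers $n_{ju}\in[aN_u,(1-a)N_u]$, with $\sum_un_{ju}=n_j$, that have the following property. If $U_{ju}\subset E_u$ are generic of dimension $n_{ju}$ and $\Sigma^0$ is positive diagonal, then some $L$-translate of $(\bigoplus_uU_{ju})_{j\in C}$ is a core for $\F(\Sigma^0)$.
\end{lemma}

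\begin{proof}
Label $C$ by the pairs $(v,\pm)$ with $v\in[n]$. For $j=(v,\pm)$ put
$$
\nu^0_{ju}=\frac{n_j}D\pm\frac\alpha2\Big(\delta_{uv}-\frac1n\Big)\in\Big[\frac\alpha2,1-\frac\alpha2\Big].
$$
Each column of $\nu^0$ has sum $\kappa=\sum_{j\in C}n_j/D>0$. So the row space contains $(1,\dots,1)$, and hence all coordinate vectors. The matrices $\nu^0$ therefore lie in a compact set of matrices of rank $n$ which depends only on $\alpha$.

We have $\sum_u\nu^0_{ju}N_u=n_j+O_\alpha(1)$. So we can choose integers $n_{ju}$, with sum $n_j$ over $u$, such that $n_{ju}/N_u=\nu^0_{ju}+O_\alpha(1/D)$. For large $D$ these ratios lie in $[a,1-a]$ and form a matrix of rank $n$, which gives (iii). Also for large $D$, there is a rational $\pp\in[\frac12,2]^C$ with $\sum_jp_jn_{ju}/N_u=\kappa$ for all $u$. Let $\sigma^0$ have this $\pp$ and $c_i=\kappa$ for all $i$.

By Lemma \ref{lem-stab}, each tuple $(U_{ju})_{j\in C}$ defines a representation that is $\sigma^0$-stable over $\CC$. By (iii) these $n$ representations have distinct dimension vectors. Schur's lemma now gives (i). The direct sum of their extremizers is an extremizer for $\sigma^0$, and an element of $L$ that preserves each $E_u$ carries it to $\Sigma^0$. This gives (ii).
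\end{proof}

\subsection{The case of large $D-k$}
Let $D-k$ be large in terms of $\alpha$. There are $\sum_i\lfloor d_i/2\rfloor\geq(D-k)/2$ disjoint pairs of coordinates, each pair lying in a single $\RR^{d_i}$. So we can split $E$ into $q$ coordinate subspaces $E_u$, with dimensions differing by at most one, such that any two of them meet a common $\RR^{d_i}$. We call this the \emph{coarse} decomposition. Splitting each $E_u$ as evenly as possible into $q$ coordinate subspaces gives the \emph{fine} decomposition. Lemma \ref{lem-flat} applies to the coarse decomposition of $E$ and to the fine decomposition of each $E_u$. Lemma \ref{lem-core} applies to both decompositions of $E$.

The members of a core are not generic subspaces of $E$. For them we need a substitute for Lemma \ref{lem-flat}(d).

\begin{lemma}\label{lem-rich}
Let $U$ be an $L$-translate of $\bigoplus_{u=1}^qV_u$, where $V_u\subset E_u$ is generic and $a\leq\dim V_u/\dim E_u\leq1-a$. Then $\fs_U^\perp$ is spanned by the $P_U(\Sigma)$, where $\Sigma$ runs through at most $8q^2$ $L$-translates of flats of the fine decomposition.
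\end{lemma}

\begin{proof}
We may assume that $U=\bigoplus V_u$. For each ordered pair $u\neq v$, choose a matrix unit $X\in\fl$ that maps $E_v$ to $E_u$. By genericity, $XV_v\not\subset V_u$. Take the four fine flats whose base point is $I$ or $\Gamma$ on $E_u$, is $I$ or $\Gamma$ on $E_v$, and is $I$ elsewhere. Take also their translates $(1+X)^T\F(1+X)$. Let $R$ be the span of the $P_U(\Sigma)$ over all these flats, for all pairs.

On an untranslated flat, $P_U=\bigoplus_wP_{V_w}$. By Lemma \ref{lem-flat}(d), $R$ contains $\Hom(E_u/V_u,V_u)$. On a translated flat, the squared norm of $x=(x_w)$ is
$$
\sum_{w\neq u}|x_w|^2+s|x_u+Xx_v|^2,
$$
where $s>0$ can be varied without changing any $P_{V_w}$. As $s\to0$, the point of $U$ nearest to $x$ tends to the point $y$ with $y_w=P_{V_w}x_w$ for $w\neq u$ and $y_u=P_{V_u}(x_u+X(x_v-y_v))$. Hence $P_{V_u}X(1-P_{V_v})\in R$. Take differences in $P_{V_u}$ and in $P_{V_v}$ independently. By Lemma \ref{lem-flat}(d), $R$ contains
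$$
\Hom(E_u/V_u,V_u)\cdot X\cdot\Hom(E_v/V_v,V_v).
$$
These products span $\Hom(E_v/V_v,V_u)$, since $XV_v\not\subset V_u$. So $R$ contains $\Hom(E/U,U)$, and it also contains a projection onto $U$.
\end{proof}

\begin{prop}\label{prop-large}
If $D-k$ is sufficiently large in terms of $\alpha$ and $m>64q^5+4q$, then some $\omega\in\X$ is infinitesimally determined.
\end{prop}

\begin{proof}
Write $[m]=C_1\sqcup C_2\sqcup J$ with $|C_1|=|C_2|=2q$. Using Lemma \ref{lem-core}, place on $C_1$ and $C_2$ cores for the coarse flats $\F(I)$ and $\F(\Gamma)$, with all members satisfying Lemma \ref{lem-rich}. Consider the following condition on $\omega_J=(\omega_l)_{l\in J}$.
\begin{itemize}
\item[$(*)$] For each $j\in C_1\cup C_2$, the space $\fs_j^\perp$ is spanned by the $P_j(\Sigma_\sigma)$, where $\sigma$ runs through the regular exponents of $\omega_J$.
\end{itemize}
This condition is open. Lemma \ref{lem-rich} calls for at most $32q^3$ flats in all, and each has a core with $2q^2$ members. There is room in $J$ for all these cores and one generic subspace. By Proposition \ref{prop-core}(a), the resulting tuple satisfies $(*)$. So we may choose $\omega_J$ to satisfy $(*)$ and also to be generic in the sense of Lemma \ref{lem-flat} for the coarse decomposition. By part (b) of that lemma, each $l\in J$ is a test for $C_1$ and for $C_2$.

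Let $(\xi_j)$ be silent. By Proposition \ref{prop-core}(b) and Lemma \ref{lem-flat}(a), there are $\eta,\eta'\in\fl$, $o_l\in\fk(I)$ and $o'_l\in\fk(\Gamma)$ such that
$$
\xi_l\equiv\eta+o_l\equiv\eta'+o_l'\pmod{\fp_l}\quad\text{for all }l\in J.
$$
Lemma \ref{lem-flat}(c) gives $\eta-\eta'\in\fm$. Lemma \ref{lem-flat}(b) then gives $\eta-\eta'+o_l-o'_l\in\RR I$. By \eqref{direct}, $o=o_l$ and $o'=o'_l$ do not depend on $l$. Since $o-o'\in\fl$, the entries of $o$ and $o'$ outside the blocks of $\fl$ agree. They form a matrix that is skew for both $I$ and $\Gamma$, so they vanish. Thus $\eta+o\in\fl$.

Apply Lemma \ref{lem-norm} to $\omega_J$. After subtracting a trivial tuple, we may assume that $\xi_l\in\fs_l$ for all $l\in J$. Now let $j\in C_1\cup C_2$ and let $\sigma$ be regular for $\omega_J$. Approach $\sigma$ by exponents supported on $J\cup\{j\}$ with $p_j>0$. Silence gives $\tr(P_j(\Sigma_\sigma)\xi_j)=0$. By $(*)$, $\xi_j\in\fs_j$.
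\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-inf}]
If $m$ is large in terms of $\alpha$, then Proposition \ref{prop-small} or Proposition \ref{prop-large} applies. So there is a point at which the differentials of the $F(\cdot,\sigma)$, with $\sigma$ regular, span a space of dimension at least $\mu$. This is an open condition, so it holds at a point of $\X^\circ$. By analyticity in $\sigma$, there are integral $\sigma_1,\dots,\sigma_\mu\in\K$ whose differentials are independent at that point.

The functions $\capa(\cdot,\sigma_l)$ are analytic on the connected set $\X^\circ$. They are semi-algebraic by \eqref{cap} and the Tarski-Seidenberg theorem (see also \cite{CD26}). Hence their differentials are generically independent. Where they are independent, their common kernel has dimension $\dim H$. By \eqref{free}, it is the tangent space to the $H$-orbit.
\end{proof}

\section{Correspondences that preserve the constants}\label{sec-glob}

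We begin with the duality. For geometric Brascamp-Lieb data it is the spatial complement of a tight fusion frame \cite{CFMWZ}.

\begin{lemma}\label{lem-dual}
Let $(\dd,\nn)$ be self-dual. Then $\omega$ and $\omega^\vee$ have the same constants and the same regular exponents. Moreover, $(\exp(\xi)\omega)^\vee=\exp(\theta_0\xi)\omega^\vee$ for $\xi\in\fl$, where $\theta_0$ is the involution
$$
\theta_0(\xi)=-w\xi^Tw+\frac{2\tr\xi}{D}I.
$$
Here $w=I$ if $k=1$, and $w$ interchanges $\RR^{d_1}$ and $\RR^{d_2}$ if $k=2$.
\end{lemma}

\begin{proof}
We may take $\omega_j^\vee=w(*\omega_j)$. We have $\sum p_j=2c_1$ if $k=1$, and $\sum p_j=c_1+c_2$ if $k=2$. So \eqref{star} shows that the value of $f_\sigma$ for $\omega^\vee$ at $w\Sigma^{-1}w$ equals its value for $\omega$ at $\Sigma$. The formula for $\theta_0$ follows from $*(g\omega_j)=\det(g)\,g^{-T}(*\omega_j)$.
\end{proof}

Take $m_0(\alpha)>\max(m_1(\alpha),\,2+32/\alpha)$, and assume that $m\geq m_0(\alpha)$. With the exponents of Theorem \ref{thm-inf}, put
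$$
\Psi=\big(\capa(\cdot,\sigma_1),\dots,\capa(\cdot,\sigma_\mu)\big).
$$
Let $\X'\subset\X^\circ$ be the set where $\Psi$ is a submersion and all sub-tuples of length $m-1$ are infinitesimally determined. It is $H$-invariant, and by Theorem \ref{thm-inf} it contains a non-empty Zariski open set.

\begin{prop}\label{prop-corr}
Let $\Omega\subset\X'$ be open, and let $\varphi:\Omega\to\X'$ be an analytic map with $F(\varphi(\omega),\sigma)=F(\omega,\sigma)$ on $\Omega\times\K$. Then, for $\omega$ in a dense subset of $\Omega$, $\varphi(\omega)$ is equivalent to $\omega$ or, in the self-dual case, to one of $\omega$ and $\omega^\vee$.
\end{prop}

\begin{proof}
It suffices to find one such point in each open subset, so we may shrink $\Omega$ freely. Take it to be a product of small balls on which no Pl\"ucker coordinate of any $\omega_j$ and no entry of any $P_j(I)$ vanishes.

\smallskip
\noindent\emph{Step 1: $\varphi$ is a product map, after a change of basis.}
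Let $v$ be tangent to the $j$th factor of $\Omega$. If $p_j=0$, then $dF(\cdot,\sigma)$ kills $v$, and so it kills $d\varphi(v)$. As $\varphi(\omega)\in\X'$, there is a $\gamma(v)\in\fh$ with $d\varphi_l(v)=\gamma(v)\varphi_l$ for all $l\neq j$. It is unique by \eqref{free}. This defines an analytic $\fh$-valued one-form $\gamma$ on $\Omega$.

On a slice where only $\omega_j$ and $\omega_{j'}$ vary, we have $d\varphi_l=\gamma\varphi_l$ for $l\neq j,j'$. Hence $(d\gamma-\gamma\wedge\gamma)\varphi_l=0$ there. By \eqref{free}, $d\gamma-\gamma\wedge\gamma$ vanishes on every such slice, and so it vanishes on $\Omega$. Thus $\gamma=dg\,g^{-1}$ for a map $g:\Omega\to H$. Replacing $\varphi$ by $g^{-1}\varphi$, we may assume that each $\varphi_j$ depends only on $\omega_j$.

\smallskip
\noindent\emph{Step 2: $\varphi$ is equivariant for an automorphism of $\fl$.}
For $\xi\in\fl$, the derivative of $F(\cdot,\sigma)$ along the vector field $\xi\omega$ is the constant $2\tr(\cc\xi)$. So all the $dF(\cdot,\sigma)$ kill $d\varphi(\xi\omega)-\xi\varphi(\omega)$. Therefore there is a $\theta(\xi)\in\xi+\fh$ with
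\begin{equation}\label{equiv}
d\varphi_l(\xi\omega_l)=\theta(\xi)\varphi_l(\omega_l)\quad\text{for all }l.
\end{equation}
By \eqref{free}, the equations with $l\neq j$ already determine $\theta(\xi)$. So $\theta$ does not depend on $\omega_j$, for any $j$. It is therefore constant. By \eqref{equiv} and \eqref{free}, it is a Lie algebra endomorphism of $\fl$.

Fix $j$, and move $\omega_j$ alone by $\xi$. By \eqref{dF} and \eqref{equiv},
\begin{equation}\label{proj}
\tr\big(P_{U_j}(\Sigma)\xi\big)=\tr\big(P_{U'_j}(\Sigma')\theta(\xi)\big).
\end{equation}
Here primes refer to $\omega'=\varphi(\omega)$, and $\Sigma,\Sigma'$ are the extremizers for any $\sigma\in\K$ with $p_j>0$. By continuity we may take $p_j=0$, and then $\Sigma$ and $\Sigma'$ do not depend on $\omega_j$. Integrating \eqref{proj} along $\exp(s\xi)\omega_j$ gives a $\lambda_j>0$ with
\begin{equation}\label{norms}
|\exp(\xi)\omega_j|_\Sigma=\lambda_j|\exp(\theta\xi)\omega'_j|_{\Sigma'}
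\end{equation}
for small $\xi\in\fl$. By analyticity this holds for all $\xi\in\fl$.

The $P_U(\Sigma)$, for $U$ in an open subset of the Grassmannian, span the $\Sigma$-self-adjoint matrices. So \eqref{proj} also shows that
\begin{equation}\label{skew}
\text{if $\theta(\xi)$ is $\Sigma'$-skew, then $\xi$ is $\Sigma$-skew.}
\end{equation}
In particular $\ker\theta$ is an ideal of $\fl$ that consists of skew matrices, so it is zero. Thus $\theta$ is an automorphism. It is the identity on the center, because $\theta(\xi)-\xi\in\fh$.

\smallskip
\noindent\emph{Step 3: the possible automorphisms.}
Decompose $\bigwedge^{n_j}E$ into the irreducible representations $\Lambda_\rr=\bigotimes_i\bigwedge^{r_i}\RR^{d_i}$, where $0\leq r_i\leq d_i$ and $\sum r_i=n_j$. They are mutually orthogonal and have distinct central characters. So \eqref{norms} holds for the components in each $\Lambda_\rr$ separately, and these components are non-zero. For a generic real-diagonalizable $\xi$, the growth rates of the two sides along $s\xi$, $s\to\infty$, are the top eigenvalues of $\xi$ and $\theta(\xi)$ on $\Lambda_\rr$. Hence $\Lambda_\rr$ and $\Lambda_\rr\circ\theta$ have the same highest weight.

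The automorphism $\theta$ maps each simple factor $\mathfrak{sl}(d_i)$, $d_i\geq2$, onto a factor $\mathfrak{sl}(d_{i'})$ of the same size. It does so by a conjugation, or by a conjugation composed with $\xi\mapsto-\xi^T$. Put $\epsilon=1$ in the first case and $\epsilon=-1$ in the second. (The two cases coincide if $d_i=2$.) We have shown that
$$
r_i\equiv\epsilon r_{i'}\pmod{d_i}\quad\text{for all $j$ and all }\rr.
$$
If $k=1$ and $\epsilon=-1$, this forces $n_j=D/2$ for all $j$. Let $k\geq2$. Since $0<n_j<D$, the coordinate $r_i$ takes two consecutive values.
\begin{itemize}
\item If $i'=i$, then $\epsilon\equiv1\pmod{d_i}$, so $\theta$ is a conjugation on this factor.
\item If $i'\neq i$ and $k\geq3$, fix $r_{i'}$ with $0<n_j-r_{i'}<D-d_{i'}$. Then $r_i$ still takes two consecutive values, which is impossible.
\item If $i'\neq i$ and $k=2$, then $d_1=d_2$ and $r_{i'}=n_j-r_i$. So $\epsilon\equiv-1\pmod{d_1}$ and $n_j=d_1$ for all $j$.
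\end{itemize}
We conclude that $\theta=\Ad g$, or else $(\dd,\nn)$ is self-dual and $\theta=\Ad g\circ\theta_0$. Here $g\in L$, and we may scale $g$ so that all $|\det g_i|=1$. Replace $\varphi$ by $g^{-1}\varphi$ in the first case and by $(g^{-1}\varphi)^\vee$ in the second. By Lemma \ref{lem-dual}, the new map is again a product map that preserves $F$, and \eqref{equiv}--\eqref{skew} hold for it with $\theta=\mathrm{id}$.

\smallskip
\noindent\emph{Step 4: only signs remain.}
By \eqref{skew}, $\Sigma'_i=t_i\Sigma_i$ for some scalars $t_i>0$. Differentiating $F(\omega,\sigma)=F(\omega',\sigma)$ in $\cc$ gives $\sum\dot c_id_i\log t_i=0$ whenever $\sum\dot c_id_i=0$. So the $t_i$ are equal, and we may normalize $\Sigma'=\Sigma$. Now \eqref{norms} says that
\begin{equation}\label{allS}
|\omega_j|_S=|\lambda_j\omega'_j|_S\quad\text{for all }S\in\s^+.
\end{equation}
Taking $S$ diagonal, we see that the Pl\"ucker coordinates of $\omega_j$ and $\lambda_j\omega'_j$ agree up to sign. Write $U_j$ and $U'_j$ as the row spaces of $[I\ Y]$ and $[I\ Y']$. Then $Y$ and $Y'$ agree entrywise up to sign. After changing the signs of some coordinates, their first rows and first columns agree. The absolute values of the $2\times2$ minors then force $Y=Y'$. Thus $\lambda_j\omega'_j=\pm\delta\omega_j$ for a diagonal sign matrix $\delta$, which may depend on $j$.

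Differentiating \eqref{allS} at $S=I$ gives $P_j(I)_{xy}=\delta_x\delta_yP_j(I)_{xy}$ whenever the coordinates $x,y$ belong to the same $\RR^{d_i}$. So $\delta$ is constant on each $\RR^{d_i}$, and $(\lambda_j\omega'_j)_j$ is equivalent to $\omega$. Comparing constants gives $\sum p_j\log\lambda_j=0$ on $\K$. Hence all $\lambda_j=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(1) The implication (c)$\Rightarrow$(b) follows from \eqref{cap} and Lemma \ref{lem-dual}, and (b)$\Rightarrow$(a) is clear. We must choose $\sigma_{\mu+1}$ so that (a)$\Rightarrow$(c).

We first rule out special tuples $\A'$. Let $\mathbf S=H\times\prod_j\SL(n_j)$. Let $Z\subset\rep(\dd,\nn)$ be the Zariski closure of the set of tuples that do not define a point of $\X'$. It is a proper $\mathbf S$-invariant subset. Let $\pi$ be the affine quotient map of $\rep(\dd,\nn)_\CC$ by $\mathbf S_\CC$. The tuples outside $Z$ are stable over $\CC$, so they have closed $\mathbf S_\CC$-orbits with finite stabilizers \cite{Kin}. Hence the quotient is irreducible of dimension $\mu$, and $\pi(Z)$ lies in a proper closed subset of it.

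The closure of each real $\mathbf S$-orbit contains a closed real orbit, and the complexification of a closed real orbit is closed \cite{Bir}. Each fiber of $\pi$ contains just one closed complex orbit, whose real points form finitely many real orbits \cite{BH}. The map $\Psi$ is $\mathbf S$-invariant, and it is continuous on $\rep(\dd,\nn)$ because the capacity of a completely positive operator is continuous \cite{GGOW}. So $\Psi$ takes finitely many values on the real points of each fiber of $\pi$. As $\Psi$ is semi-algebraic, $\dim\Psi(Z)<\mu$.

It follows that $\Psi(\A)\notin\Psi(Z)$ for generic $\A$. For such $\A$, every $\A'$ with $\Psi(\A')=\Psi(\A)$ defines a point of $\X'$. These points form a semi-algebraic manifold of dimension $\dim H$. By \eqref{free}, its finitely many connected components are $H$-orbits.

Apply Hardt's triviality theorem \cite[Chapter 9]{BCR} to the first projection of the set $\{(\omega,\omega')\mid\Psi(\omega)=\Psi(\omega')\}$. After removing a proper Zariski closed set, we can cover $\X$ by finitely many connected open semi-algebraic sets $\Omega$ with the following property. Each $\Omega$ carries finitely many analytic semi-algebraic maps $\varphi:\Omega\to\X'$, and the fiber of $\Psi$ through $\omega\in\Omega$ is the union of the orbits $H\varphi(\omega)$. For each of these maps, consider the analytic function
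$$
F(\varphi(\omega),\sigma)-F(\omega,\sigma)\quad\text{on }\Omega\times\K.
$$
If it vanishes identically, then by Proposition \ref{prop-corr} the pair $(\omega,\varphi(\omega))$ satisfies (c) on a dense subset of $\Omega$. This condition is semi-algebraic, so it holds generically. For the finitely many remaining maps, choose one integral $\sigma_{\mu+1}\in\K$ at which none of their functions vanishes identically in $\omega$. Then $\capa(\varphi(\omega),\sigma_{\mu+1})\neq\capa(\omega,\sigma_{\mu+1})$ for generic $\omega\in\Omega$, so (a) excludes these maps. This proves (a)$\Rightarrow$(c).

(2) Fewer than $\mu$ capacities define a semi-algebraic map on $\X$ whose fiber through a generic point has dimension greater than $\dim H$. The points allowed by (c) form finitely many $H$-orbits.

(3) Suppose not. Then, on some open set, $\omega_j^\vee=\pm g(\omega)\delta_j\omega_j$ for all $j$, with fixed signs, fixed central sign matrices $\delta_j\in L$, and an analytic map $g$ to $L$. By \eqref{free}, the equations other than the $j$th show that $g$ is locally independent of $\omega_j$. So $g$ is locally constant. Lemma \ref{lem-dual} and \eqref{free} then give $\theta_0=\Ad g$. This is false for $D\geq4$: if $k=1$ then $\theta_0$ exchanges the standard representation of $\mathfrak{sl}(D)$ with its dual, and if $k=2$ it exchanges the two simple factors.
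\end{proof}

\begin{ex}\label{example}
Let $k\geq2$, $m\geq3$, and $d_i=n_j=n\geq3$. Then \eqref{hyp} holds with $\alpha=1/k$. Let all the $A_{ij}$ be orthogonal matrices, with $A_{1j}=A_{i1}=I$. For every positive exponent, the matrices $\Sigma_i=c_iI$ satisfy \eqref{crit}. Hence
$$
\capa(\A,\sigma)=\Big(\sum_ic_i\Big)^{n\sum_ic_i}\prod_ic_i^{-nc_i},
$$
which does not depend on $\A$.

For subspaces $W_i\subset\CC^n$ we have $\dim\sum_iA_{ij}W_i\geq\max_i\dim W_i$. So $\sum_jp_j\dim\sum_iA_{ij}W_i\geq\sum_ic_i\dim W_i$, with equality only if the $W_i$ coincide and are invariant under all $A_{ij}$. Thus, if $A_{22}$ and $A_{23}$ act irreducibly on $\CC^n$, the datum is Schur and simple for every integral exponent. The spectrum of $A_{22}$, up to sign, is an invariant of equivalence among these tuples. We obtain continuous families of inequivalent Schur simple data with the same constants.
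\end{ex}

\begin{thebibliography}{CFMWZ11}

\bibitem[AJN22]{AJN} V.~Anantharam, V.~Jog, and C.~Nair, \emph{Unifying the Brascamp-Lieb inequality and the entropy power inequality}, IEEE Trans. Inform. Theory \textbf{68} (2022), 7665--7684.

\bibitem[Bar98]{Bar} F.~Barthe, \emph{On a reverse form of the Brascamp-Lieb inequality}, Invent. Math. \textbf{134} (1998), 335--361.

\bibitem[Bea00]{Bea} A.~Beauville, \emph{Determinantal hypersurfaces}, Michigan Math. J. \textbf{48} (2000), 39--64.

\bibitem[Bir71]{Bir} D.~Birkes, \emph{Orbits of linear algebraic groups}, Ann. of Math. \textbf{93} (1971), 459--475.

\bibitem[BCR98]{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy, \emph{Real algebraic geometry}, Springer, 1998.

\bibitem[BH62]{BH} A.~Borel and Harish-Chandra, \emph{Arithmetic subgroups of algebraic groups}, Ann. of Math. \textbf{75} (1962), 485--535.

\bibitem[CFMWZ11]{CFMWZ} P.~Casazza, M.~Fickus, D.~Mixon, Y.~Wang, and Z.~Zhou, \emph{Constructing tight fusion frames}, Appl. Comput. Harmon. Anal. \textbf{30} (2011), 175--187.

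\bibitem[CD22]{CD22} C.~Chindris and H.~Derksen, \emph{The capacity of quiver representations and Brascamp-Lieb constants}, Int. Math. Res. Not. (2022); arXiv:1905.04783.

\bibitem[CD23]{CD23} C.~Chindris and H.~Derksen, \emph{The capacity of quiver representations and the Anantharam-Jog-Nair inequality}, arXiv:2306.06790.

\bibitem[CD26]{CD26} C.~Chindris and H.~Derksen, \emph{Algebraicity of the Brascamp-Lieb constants}, arXiv:2603.09057.

\bibitem[CDT87]{CDT} D.~Cox, R.~Donagi, and L.~Tu, \emph{Variational Torelli implies generic Torelli}, Invent. Math. \textbf{88} (1987), 439--446.

\bibitem[ES80]{ES} G.~M.~Engel and H.~Schneider, \emph{Matrices diagonally similar to a symmetric matrix}, Linear Algebra Appl. \textbf{29} (1980), 131--138.

\bibitem[GGOW20]{GGOW} A.~Garg, L.~Gurvits, R.~Oliveira, and A.~Wigderson, \emph{Operator scaling: theory and applications}, Found. Comput. Math. \textbf{20} (2020), 223--290.

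\bibitem[GT77]{GT} S.~Goto and S.~Tachibana, \emph{A complex associated with a symmetric matrix}, J. Math. Kyoto Univ. \textbf{17} (1977), 51--54.

\bibitem[GL24]{GL} R.~Guralnick and R.~Lawther, \emph{Generic stabilizers in actions of simple algebraic groups}, Mem. Amer. Math. Soc. (2024).

\bibitem[J\'oz78]{Joz} T.~J\'ozefiak, \emph{Ideals generated by minors of a symmetric matrix}, Comment. Math. Helv. \textbf{53} (1978), 595--607.

\bibitem[Kin94]{Kin} A.~D.~King, \emph{Moduli of representations of finite-dimensional algebras}, Quart. J. Math. Oxford \textbf{45} (1994), 515--530.

\bibitem[Sch92]{Sch} A.~Schofield, \emph{General representations of quivers}, Proc. London Math. Soc. \textbf{65} (1992), 46--64.

\bibitem[Son02]{Son} E.~D.~Sontag, \emph{For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification}, J. Nonlinear Sci. \textbf{12} (2002), 553--583.

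\end{thebibliography}
\end{document}
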